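\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ball}{\overline{\mathbb{B}}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Graph}{\operatorname{Graph}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\e}{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Entropic smoothing for unrestricted Wasserstein distributionally robust optimization: gradient convergence and sharp rates}
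\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropic smoothing and sampling turn the dual form of Wasserstein distributionally robust optimization into a problem suited to gradient methods. Le proved that the resulting gradients approach the subdifferential of the original objective when the dual variable stays strictly above the growth rate of the loss. In standard models this region contains no solution. We remove the restriction. The subdifferential graphs converge, in both directions, on the whole dual domain, including the boundary where the objective becomes infinite. Critical points converge to those of the true robust risk. The loss may be nonconvex and nonsmooth, and we need neither coercivity of the cost nor moments of the reference distribution. For power costs on $\R^d$ we determine the worst-case rate jointly in the regularization level and the sample size, up to a constant factor. The rate depends on the tails of the reference distribution: the sampling error decays logarithmically for Gaussian tails and polynomially for heavy tails.
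\end{abstract}

\section{Introduction}

Consider data $\xi_1,\dots,\xi_n$ in a space $\Z$, a loss $\ell$, and a nonempty compact convex parameter set $\Theta\subset\R^p$. In Wasserstein distributionally robust optimization (WDRO), an adversary may transport the empirical distribution at an average cost of at most $\rho>0$, for a cost function $c$. The learner minimizes the worst expected loss. Write
\[
w=(\theta,\lambda),\qquad c_i=c(\xi_i,\cdot),\qquad h_i(w,z)=\ell(\theta,z)-\lambda c_i(z).
\]
Duality \cite{BM,GK} expresses the worst expected loss as the \emph{robust risk} $R(\theta):=\inf_{\lambda\ge0}F(\theta,\lambda)$, where
\begin{equation}\label{eq:F}
F(w):=\lambda\rho+\frac1n\sum_{i=1}^n\sup_{z\in\Z}h_i(w,z).
\end{equation}
The problem is thus to minimize $F$ over $K:=\Theta\times[0,\infty)$. For $\beta>0$ and a probability measure $\mu$ on $\Z$, the entropic smoothing of $F$ is
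\begin{equation}\label{eq:Fmu}
F^\beta_\mu(w):=\lambda\rho+\frac1n\sum_{i=1}^n\beta\log\int e^{h_i(w,z)/\beta}\di\mu(z).
\end{equation}
Let $\mu_m$ be the empirical measure of $m$ independent draws from a reference distribution $\pi_0$, and let $\mu_\infty=\pi_0$. We set $F^{\beta,m}:=F^\beta_{\mu_m}$ and $R^{\beta,m}(\theta):=\inf_{\lambda\ge0}F^{\beta,m}(\theta,\lambda)$.

The main theorem of Le \cite[Theorems 2.1 and 2.2]{Le} concerns smooth losses with $|\ell|\le L+\bar\lambda c_i$. For small $\beta$, and then large $m$, it gives
\begin{equation}\label{eq:Le}
\nabla F^{\beta,m}(w)\in\partial^cF(w+\varepsilon\ball)+\varepsilon\ball\qquad\text{for all }w\in\Theta\times\Lambda,
\end{equation}
where $\partial^c$ is the Clarke subdifferential and $\Lambda$ is a compact subinterval of $(\bar\lambda,\infty)$. As noted in \cite[Section 2.3]{Le}, the conditions under which such a restriction preserves the problem need not be compatible with the growth condition.

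The conflict already occurs in robust logistic regression. Let $c(\xi,z)=\|z-\xi\|$ on $\R^d$, and let $\ell(\theta,\cdot)$ be convex with Lipschitz constant $\Gamma(\theta)$. Then (see \cite[Theorem 6.3]{EK})
\begin{equation}\label{eq:W1}
F(\theta,\lambda)=\lambda\rho+\frac1n\sum_{i=1}^n\ell(\theta,\xi_i)\quad\text{if }\lambda\ge\Gamma(\theta),\qquad F(\theta,\lambda)=+\infty\quad\text{otherwise}.
\end{equation}
All solutions lie on the boundary $\lambda=\Gamma(\theta)$. The growth condition forces $\min\Lambda>\sup_\Theta\Gamma$, so minimizing $F$ over $\Theta\times\Lambda$ is ordinary empirical risk minimization. To capture the robustness of the model, an approximation theorem has to reach the boundary of the domain of $F$.

\paragraph{Contributions.}
In Section~\ref{sec:qual} we prove two-sided convergence of the subdifferential graphs on all of $K$, together with convergence of the unrestricted critical points. Le's theorem follows as a corollary. In Section~\ref{sec:quant} we give rates for $c(\xi,z)=\|z-\xi\|^q$, and in Section~\ref{sec:sharp} we show that they are attained. For instance, take $q=1$ and a class of Lipschitz losses that contains the logistic loss. The worst-case distance between the graphs has order
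\[
\begin{array}{ll}
\beta^{1/4}+(\log m)^{-1/4}&\text{if $\pi_0$ is Gaussian,}\\[3pt]
\sqrt{\beta|\log\beta|}+(\log m/m)^{1/(2d+2)}&\text{if $\pi_0$ is multivariate Cauchy.}
\end{array}
\]
The better choice has a nonintegrable cost, which \cite{Le} excludes. We also show that the rate $\sqrt{\beta|\log\beta|}$ obtained on $\Theta\times\Lambda$ in \cite[Theorem 2.3]{Le} is optimal, logarithm included.

\subsection{Connections with related literature}

\paragraph{Entropic smoothing.}
Entropic regularization of WDRO is due to Wang, Gao and Xie \cite{WGX} and to Azizian, Iutzeler and Malick \cite{AIM}. The latter bound the error in value by $O(\beta|\log\beta|)$ on compact sample spaces. Liu, Khan, Mancino-Ball and Xu \cite{LKMX} obtain stationarity guarantees and allow $\lambda=0$, but their sample space is compact, so that $F$ is finite and Lipschitz. The closest work is \cite{Le}, which treats unbounded spaces and surveys further results for compact ones. There, the condition $\min\Lambda>\bar\lambda$ confines all near-maximizers of $h_i$ to one compact set. In our setting they may escape to infinity, and the envelope formula for $\partial^cF$ is not available.

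\paragraph{Function to subdifferential convergence.}
For convex functions, epi-convergence implies convergence of subdifferential graphs by Attouch's theorem \cite{Att}. Nonconvex versions are due to Zolezzi \cite{Zol} and to Levy, Poliquin and Thibault \cite{LPT}, among others. Le suggests this route for the restricted problem, and uses the quantitative theorem of Davis and Drusvyatskiy \cite{DD} under weak convexity. Our passage from values to graphs uses the standard penalization argument of this literature, and the truncated distances of Attouch and Wets \cite{AW}.

Two additional steps are needed. First, the functions $h_i(\cdot,z)$ have no common weak convexity constant. We show that a small increase of $\lambda$ compensates for this, which gives a subgradient inequality similar to the one for the primal-lower-nice functions of \cite{LPT}. Second, $F-F^{\beta,m}$ can be infinite, so \cite[Theorem 5.1]{DD} does not apply. We compare the two functions after a shift in $\lambda$.

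\paragraph{Sampling.}
Bounding a Gibbs integral below by its restriction to a small ball is standard \cite{AIM,Le,LKMX}. The net and empty-ball arguments that produce the factor $\log m/m$ are also standard; see \cite{RS}. We combine them with an estimate for the distant regions that the smoothed objective does not detect.

\subsection{Organization of the paper}
The results are stated in Section~\ref{sec:main}. Section~\ref{sec:general} develops deterministic estimates for an arbitrary measure $\mu$, and Section~\ref{sec:appl} applies them to $\mu_m$. The lower bounds are proved in Section~\ref{sec:lower}.

\paragraph{Notations and essential definitions.}
Norms are Euclidean, $\ball(x,r)$ is a closed ball, $\ball$ is the closed unit ball, and $\jb z:=1+\|z\|$. We write $v=(v_\theta,v_\lambda)$ for vectors of $\R^p\times\R$, and $\e:=(0,1)$. The functions \eqref{eq:F} and \eqref{eq:Fmu} are set to $+\infty$ outside $K$, and the robust risks are set to $+\infty$ outside $\Theta$.

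For $f$ finite at $w$, the (Fr\'echet) subdifferential $\partial f(w)$ consists of the vectors $v$ with $f(u)\ge f(w)+v\cdot(u-w)+o(\|u-w\|)$. It is empty if $f(w)=+\infty$. We put $\crit f:=\{w:0\in\partial f(w)\}$. For a smooth loss and finite $m$, we have $\partial F^{\beta,m}=\nabla F^{\beta,m}+N_K$, where $N_K$ is the normal cone. Under our assumptions $\partial F$ has closed graph (Lemma~\ref{lem:subgrad}). It therefore equals the limiting subdifferential, and it equals $\partial^cF$ wherever $F$ is locally Lipschitz.

Pairs $(w,v)$ carry the norm $\max\{\|w\|,\|v\|\}$. The graphs are unbounded, so for $M>0$ we use
\[
\D_M(\partial G,\partial F):=\sup\bigl\{\dist((w,v),\Graph\partial F):\ v\in\partial G(w),\ \lambda\le M,\ \|v\|\le M\bigr\},
\]
with $\sup\emptyset=0$, and $\Hs_M(\partial G,\partial F):=\max\{\D_M(\partial G,\partial F),\D_M(\partial F,\partial G)\}$.

\section{Main results}\label{sec:main}

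All statements include the unsampled case $m=\infty$, unless $m$ is said to be finite.

\subsection{Qualitative convergence}\label{sec:qual}

\begin{assumption}\label{ass:1}
\leavevmode
\begin{enumerate}
\item $\Z$ is a separable metric space and $\supp\pi_0=\Z$. The functions $\ell:\Theta\times\Z\to\R$ and $c_i:\Z\to[0,\infty)$ are continuous.
\item There is $L\geq0$ with $|\ell(\theta,z)|\le L(1+c_i(z))$ for all $i,\theta,z$.
\item There is a continuous nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ such that, for all $i$, $z$, $\theta,\theta'\in\Theta$ and $t\in[0,1]$, with $r=\|\theta'-\theta\|$,
\[
\ell((1-t)\theta+t\theta',z)\le(1-t)\ell(\theta,z)+t\ell(\theta',z)+t(1-t)\,r\omega(r)\,(1+c_i(z)).
\]
\end{enumerate}
\end{assumption}

Item 3 is approximate convexity in the sense of \cite{NLT}, measured relative to the cost. It holds with $\omega(r)=\tau r$ if $\ell(\cdot,z)+\tau(1+c_i(z))\|\cdot\|^2$ is convex. This covers every loss that is convex in $\theta$, smooth or not. By the mean value theorem, item 3 also holds if
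\[
\|\nabla_\theta\ell(\theta,z)-\nabla_\theta\ell(\theta',z)\|\le\omega(\|\theta-\theta'\|)(1+c_i(z)).
\]
Such an $\omega$ exists whenever $\nabla_\theta\ell$ is continuous, each $c_i$ has compact sublevel sets, and $\sup_\theta\|\nabla_\theta\ell(\theta,z)\|=o(c_i(z))$ as $c_i(z)\to\infty$.

\begin{theorem}[Gradient convergence on the whole dual domain]\label{th:qual}
Under Assumption~\ref{ass:1}, let $\varepsilon,M>0$. There are $\bar\beta,C>0$ such that for each $m$, with probability at least $1-Ce^{-m/C}$, the following hold for all $\beta\in(0,\bar\beta]$.
\begin{enumerate}
\item $\Hs_M(\partial F^{\beta,m},\partial F)\le\varepsilon$.
\item If $c_i(\xi_i)=0$ for all $i$, then $\emptyset\ne\crit F^{\beta,m}\subset\crit F+\varepsilon\ball$.
\end{enumerate}
Moreover, $\crit F=\{(\theta,\lambda):0\in\partial R(\theta),\ F(\theta,\lambda)=R(\theta)\}$.
\end{theorem}

Item 2 involves no truncation. Every critical point of the smoothed problem is close to a critical point of the robust risk, paired with an optimal multiplier.

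The hypotheses of \cite{Le} do not include Assumption~\ref{ass:1}.3. On $\Theta\times\Lambda$, however, only a compact part of $\Z$ matters, and there the condition is automatic. We recover Le's theorem in this way, with a sample size that does not depend on $\beta$.

\begin{corollary}[The restricted problem]\label{cor:Le}
Assume the hypotheses of \cite{Le}, imposed for $\theta$ near $\Theta$ as in \cite[Section 5.1]{Le}. That is, $\Z$ is Polish and $\supp\pi_0=\Z$; $\ell$, $\nabla_\theta\ell$ and $c\ge0$ are continuous; each $c_i$ is $\pi_0$-integrable with compact sublevel sets; $|\ell|\le L+\bar\lambda c_i$ with $\bar\lambda\geq0$; and $\|\nabla_\theta\ell\|\le\varphi$ with $\varphi\in L^1(\pi_0)$. Let $\Lambda\subset(\bar\lambda,\infty)$ be a compact interval and let $\varepsilon>0$. Then there are $\bar\beta>0$ and an almost surely finite $\bar m$ such that \eqref{eq:Le} holds for all $\beta\le\bar\beta$ and $m\ge\bar m$. Here $F$ and $F^{\beta,m}$ are given by their formulas on a neighborhood of $\Theta\times\Lambda$.
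\end{corollary}

The inclusion of the restricted critical sets then follows from \eqref{eq:Le} by compactness, as in \cite[Lemma 3.1]{Le}.

\subsection{Quantitative estimates}\label{sec:quant}

A rate on all of $K$ requires information on the loss and on $\pi_0$ at infinity.

\begin{assumption}\label{ass:2}
$\Z=\R^d$ and $c(\xi,z)=\|z-\xi\|^q$ with $q\ge1$. There are $\kappa\in[1,\min\{q,2\}]$ and $\gamma\in(0,1]$ such that the following hold.
\begin{enumerate}
\item For each $(\theta,z)$ there is $g\in\R^d$ such that, whenever $\|u\|\le\jb z$,
\[
\ell(\theta,z+u)\ge\ell(\theta,z)+g\cdot u-L\jb z^{q-\kappa}\|u\|^\kappa.
\]
\item The slope $S(\theta,T):=T^{-q}\max_{\|z\|=T}\ell(\theta,z)$ satisfies $S(\theta,T')\le S(\theta,T)+LT^{-\gamma}$ for all $\theta\in\Theta$ and $T'\ge T\ge1$.
\item $\pi_0$ has a density $f_0$ of one of the following two types, for some $C_0\ge1$.
\begin{itemize}
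\item[(E)] $C_0^{-1}e^{-C_0\|z\|^s}\le f_0(z)\le C_0e^{-\|z\|^s/C_0}$, where $s>0$.
\item[(P)] $C_0^{-1}\le f_0(z)\jb z^{d+a}(1+\log\jb z)^{b}\le C_0$, where $a,b\ge0$, and $a>0$ or $b>1$.
\end{itemize}
\end{enumerate}
\end{assumption}

The following losses satisfy both assumptions with $\gamma=1$ and $\omega$ linear.
\begin{itemize}
\item For $q=\kappa=1$: the logistic loss $\log(1+e^{-\theta\cdot z})$ and the hinge loss $(1-\theta\cdot z)_+$. Here $S(\theta,T)=\|\theta\|+O(1/T)$.
\item For $q=\kappa=2$: the least squares loss $(\theta\cdot x-y)^2$, with $z=(x,y)$. Here $S$ does not depend on $T$.
\item For $q=\kappa=2$: a function of the residual of a feedforward network, when this function and the activations have bounded first and second derivatives. Here $\nabla^2_\theta\ell=O(\jb z^2)$, $\nabla_z^2\ell=O(1)$ and $S=O(1/T)$.
\end{itemize}

Set $\nu:=d/\kappa+a/\gamma$ in case (P). Define $\Err(\beta,m):=\Err_1(\beta)+\Err_2(m)$ by the following table, with $\Err_2(\infty)=0$.
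\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|c|c}
&\Err_1(\beta)&\Err_2(m)\\\hline
\text{(E)}&\beta|\log\beta|+\beta^{\gamma/(\gamma+(s-q)_+)}&(\log m)^{-\gamma/s}\\
\text{(P)}&\beta|\log\beta|&\bigl((\log m)^{1+b}/m\bigr)^{1/\nu}
\end{array}
\]

\begin{theorem}[Rates on the whole dual domain]\label{th:rate}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, let $M>0$. There are $C,\bar\beta,\bar m>0$ such that for each $m\ge\bar m$, with probability at least $1-m^{-2}$, the following hold for all $\beta\in(0,\bar\beta]$, with $\Err=\Err(\beta,m)$.
\begin{enumerate}
\item $0\le R-R^{\beta,m}\le C\Err$ on $\Theta$.
\item $\Hs_M(\partial F^{\beta,m},\partial F)\le C\bigl(r+\omega(r)+\Err/r\bigr)$ for every $r\in[C\Err,1]$. In particular, if $\omega(r)=\tau r$, then
\[
\Hs_M(\partial F^{\beta,m},\partial F)\le C(2+\tau)\sqrt{\Err(\beta,m)}.
\]
\end{enumerate}
The constants depend only on $M,\rho,L,d,q,\kappa,\gamma,\pi_0$ and $\max_i\|\xi_i\|$.
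\end{theorem}

\subsection{Sharpness}\label{sec:sharp}

A single loss attains the rate $\sqrt\Err$ for all the reference distributions above, whatever the relative size of $\beta$ and $m$.

\begin{theorem}[Matching lower bound]\label{th:lower}
Fix $d,q,\kappa,\gamma$, and let $n=p=\rho=1$ and $\xi_1=0$. There are an interval $\Theta$ and a loss, with $\nabla_\theta\ell$ continuous, that satisfy Assumptions~\ref{ass:1} and~\ref{ass:2} with $\omega$ linear and have the following property. For every $\pi_0$ of type \textup{(E)} or \textup{(P)} there is $c_*>0$ such that
\[
\D_1(\partial F^{\beta,m},\partial F)\ge c_*\sqrt{\Err(\beta,m)}
\]
with probability tending to one as $(\beta,m)\to(0,\infty)$.
\end{theorem}

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item Fix $d,q,\kappa,\gamma$. There are $L,\tau,c_*>0$ such that, for every probability measure $\mu$ supported on $m<\infty$ points, some instance satisfying the above conditions on the loss, with $L$ and $\omega(r)=\tau r$, has $\Hs_1(\partial F^\beta_\mu,\partial F)\ge c_*m^{-\kappa/(2d)}$ for all $\beta>0$.
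\item Some instance satisfying \cite[Assumption 2]{Le} has the following property. The Hausdorff distance between the graphs of $\nabla F^{\beta,\infty}+N_{\Theta\times\Lambda}$ and $\partial^cF+N_{\Theta\times\Lambda}$ is at least a constant times $\sqrt{\beta|\log\beta|}$ for all small $\beta$.
\item Theorem~\ref{th:qual} fails, even for $m=\infty$, if Assumption~\ref{ass:1}.3 is replaced by continuity of $\nabla_\theta\ell$ and the bound $\|\nabla_\theta\ell\|\le L(1+c_i)$.
\end{enumerate}
\end{proposition}

For type (P) with $a=0$ and $b=2$, the sampling term in Theorem~\ref{th:rate} is $(\log^3m/m)^{\kappa/(2d)}$. By item 1, no choice of $m$ nodes and weights made independently of the loss improves on this by more than a logarithmic factor.

\subsection{Gradient methods for the unrestricted problem}

Let $\lambda_{\max}:=4(L(1+\rho)+1)/\rho$ and $K_0:=\Theta\times[0,\lambda_{\max}]$.

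\begin{corollary}\label{cor:alg}
Under Assumption~\ref{ass:1}, suppose that $c_i(\xi_i)=0$ for all $i$, each $\ell(\cdot,z)$ is $C^1$, and $m$ is finite. Let $w=(\theta,\lambda)$ satisfy $0\in\nabla F^{\beta,m}(w)+N_{K_0}(w)$. On the event of Theorem~\ref{th:qual} and for $\beta\le\bar\beta$, we have $\dist(w,\crit F)\le\varepsilon$. If Assumption~\ref{ass:2} holds and $\omega$ is linear, then on the event of Theorem~\ref{th:rate} and for $\beta\le\bar\beta$ there is $\theta'\in\Theta$ with
\[
\|\theta'-\theta\|+\dist(0,\partial R(\theta'))=O\bigl(\sqrt{\Err(\beta,m)}\bigr).
\]
\end{corollary}

The corollary applies to any method whose accumulation points are critical for $F^{\beta,m}$ on $K_0$. One example is the projected stochastic gradient method, under the step size and Sard conditions used in \cite[Proposition 2.3]{Le}.

\section{Entropic smoothing with an arbitrary measure}\label{sec:general}

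Assumption~\ref{ass:1} is in force throughout this section.

\subsection{On graphs of subdifferentials}

\begin{lemma}[Subgradient inequality]\label{lem:subgrad}
Let $G=F$ or $G=F^\beta_\mu$. Then $G$ is lower semicontinuous and convex in $\lambda$. It satisfies $-\infty<G\le F$ and $G(\theta,L)\le L(1+\rho)$ for $\theta\in\Theta$. If $G(w)<\infty$, then $v\in\partial G(w)$ if and only if, for all $w'=(\theta',\lambda')$,
\begin{equation}\label{eq:subgrad}
G(w')\ge G(w)+v\cdot(w'-w)-(1+\rho-v_\lambda)\,\|\theta'-\theta\|\,\omega(\|\theta'-\theta\|).
\end{equation}
The graph of $\partial G$ is closed.
\end{lemma}

\begin{proof}
Suprema of continuous functions are lower semicontinuous, and Fatou's lemma handles \eqref{eq:Fmu}. Both $f\mapsto\sup f$ and $f\mapsto\beta\log\int e^{f/\beta}\di\mu$ are monotone, commute with the addition of constants, and are convex (the second by H\"older's inequality). This gives convexity in $\lambda$. The bounds follow from the definitions and from $h_i((\theta,L),z)\le L$.

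Inequality \eqref{eq:subgrad} clearly implies $v\in\partial G(w)$. Conversely, let $v\in\partial G(w)$ and $G(w')<\infty$. Put $\sigma=\|\theta'-\theta\|\omega(\|\theta'-\theta\|)$ and consider the curve
\[
w_t=(1-t)w+tw'+t(1-t)\sigma\e\in K,\qquad t\in[0,1].
\]
The extra increase in $\lambda$ cancels the term $t(1-t)\sigma c_i(z)$ in Assumption~\ref{ass:1}.3, so
\[
h_i(w_t,z)\le(1-t)h_i(w,z)+th_i(w',z)+t(1-t)\sigma.
\]
By the three properties above,
\[
G(w_t)\le(1-t)G(w)+tG(w')+t(1-t)(1+\rho)\sigma.
\]
On the other hand, $G(w_t)\ge G(w)+t\,v\cdot(w'-w)+t\sigma v_\lambda+o(t)$. Subtracting $G(w)$, dividing by $t$ and letting $t\downarrow0$ gives \eqref{eq:subgrad}.

Finally, \eqref{eq:subgrad} passes to limits of pairs $(w,v)$ by lower semicontinuity. The value of $G$ at the limit is finite because $G\not\equiv+\infty$.
\end{proof}

The next lemma is the usual penalization argument.

\begin{lemma}\label{lem:penal}
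Let $f:\R^k\to\R\cup\{+\infty\}$ be lower semicontinuous, let $w,v\in\R^k$ and $\alpha\in\R$, and let $r,\eta>0$. Suppose that
\[
f(u)\ge\alpha+v\cdot(u-w)-\eta\ \text{ on }\ball(w,r),\qquad f(\bar w)\le\alpha+v\cdot(\bar w-w)+\eta
\]
for some $\bar w\in\ball(w,r/2)$. Then some $(w',v')\in\Graph\partial f$ satisfies $\|w'-w\|\le r$ and $\|v'-v\|\le6\eta/r$.
\end{lemma}

\begin{proof}
The function $f(u)-v\cdot(u-w)+3\eta\|u-w\|^2/r^2$ is at most $\alpha+7\eta/4$ at $\bar w$, and at least $\alpha+2\eta$ on the boundary of $\ball(w,r)$. Its minimum over the ball is thus attained at an interior point $w'$. Hence $v':=v-6\eta(w'-w)/r^2$ belongs to $\partial f(w')$.
\end{proof}

\subsection{Gradient convergence}

\begin{proposition}\label{prop:qual}
Given $\varepsilon,M>0$, there are $\eta>0$ and nonempty open sets $O_1,\dots,O_J\subset\Z$ such that $\Hs_M(\partial F^\beta_\mu,\partial F)\le\varepsilon$ whenever $\beta\log\mu(O_j)\ge-\eta$ for all $j\le J$.
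\end{proposition}

\begin{proof}
Let $(O_j)_{j\ge1}$ be a countable base of nonempty open sets. If the claim fails, there are $G_k=F^{\beta_k}_{\mu_k}$ with $\Hs_M(\partial G_k,\partial F)>\varepsilon$ and $\beta_k\log\mu_k(O_j)\ge-1/k$ for $j\le k$. (In this proof the $\mu_k$ are arbitrary probability measures.) Then $\beta_k\log\mu_k(O)\to0$ for every nonempty open set $O$.

\emph{Values.} Let $w_k\to w$ in $K$, and fix $i$, $z_0\in\Z$ and $\zeta>0$. By continuity, $h_i(w_k,\cdot)\ge h_i(w,z_0)-\zeta$ on some open set $O\ni z_0$ for all large $k$. The $i$th logarithmic term of $G_k(w_k)$ is then at least $h_i(w,z_0)-\zeta+\beta_k\log\mu_k(O)$. Since $z_0$ and $\zeta$ are arbitrary,
\begin{equation}\label{eq:liminf}
\liminf_kG_k(w_k)\ge F(w).
\end{equation}

\emph{Limits of subgradients.} Suppose that $v_k\in\partial G_k(w_k)$ and $(w_k,v_k)\to(w,v)$ along a subsequence. Write \eqref{eq:subgrad} for $G_k$, bound its left side by $F(w')$, and use \eqref{eq:liminf}. We find that $F(w)<\infty$ and that \eqref{eq:subgrad} holds for $F$. So $v\in\partial F(w)$. By compactness, $\D_M(\partial G_k,\partial F)\to0$.

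\emph{Approximation of subgradients.} Let $v\in\partial F(w)$ and $\zeta>0$. Choose $r\in(0,\zeta]$ such that $F(u)\ge F(w)+v\cdot(u-w)-\zeta r/2$ on $\ball(w,r)$. By \eqref{eq:liminf} and compactness, $G_k(u)\ge F(w)+v\cdot(u-w)-\zeta r$ on this ball for large $k$. Also $G_k(w)\le F(w)$. Lemma~\ref{lem:penal} gives $\dist((w,v),\Graph\partial G_k)\le6\zeta$.

The $1$-Lipschitz functions $\dist(\cdot,\Graph\partial G_k)$ therefore tend to zero on the closed set $\Graph\partial F$, uniformly on its compact subsets. Hence $\D_M(\partial F,\partial G_k)\to0$ as well, a contradiction.
\end{proof}

\subsection{Quantitative analysis}

Let $G=F^\beta_\mu$. We say that $G$ is \emph{$(M,\delta)$-close} to $F$ if, for every $w\in\Theta\times[0,M]$, there is $t\ge0$ with
\begin{equation}\label{eq:close}
F(w+t\e)+Mt\le G(w)+\delta.
\end{equation}
This condition can hold at points where $F(w)=+\infty$ and $G(w)$ is finite.

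\begin{lemma}\label{lem:close}
If $G$ is $(M+1,\delta)$-close to $F$ and $0<2\delta\le r\le1$, then
\[
\Hs_M(\partial G,\partial F)\le\max\{r,\ 6\delta/r+6(1+\rho+M)\omega(r)\}.
\]
\end{lemma}

\begin{proof}
Let $\eta=\delta+(1+\rho+M)r\omega(r)$, and consider pairs $(w,v)$ with $\lambda\le M$ and $\|v\|\le M$.

Suppose that $v\in\partial G(w)$. By $F\ge G$ and \eqref{eq:subgrad}, we have $F(u)\ge G(w)+v\cdot(u-w)-\eta$ on $\ball(w,r)$. Take $t$ from \eqref{eq:close} and put $\bar w=w+t\e$. Inequality \eqref{eq:subgrad} has no error term in the direction $\e$, so
\[
G(w)-Mt\le F(\bar w)\le G(w)+\delta-(M+1)t\le G(w)+v\cdot(\bar w-w)+\delta.
\]
In particular $t\le\delta\le r/2$. Lemma~\ref{lem:penal} applies to $f=F$ with $\alpha=G(w)$.

Suppose now that $v\in\partial F(w)$. For $u\in K\cap\ball(w,r)$, take $t$ from \eqref{eq:close} at the point $u$. Then \eqref{eq:subgrad} for $F$ gives
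\[
G(u)\ge F(u+t\e)+(M+1)t-\delta\ge F(w)+v\cdot(u-w)-\eta.
\]
Since $G(w)\le F(w)$, Lemma~\ref{lem:penal} applies to $f=G$ with $\alpha=F(w)$ and $\bar w=w$.
\end{proof}

The next result is the main estimate. It only asks $\mu$ to charge balls inside a bounded region, and the radii of these balls grow with the distance to the origin.

\begin{proposition}\label{prop:close}
Under Assumption~\ref{ass:2}, let $A,M>0$ and $\delta\in(0,1/16]$. Put $r=\delta^{1/\kappa}$ and $T=\delta^{-1/\gamma}$. Suppose that
\begin{equation}\label{eq:mass}
\beta\log\mu\bigl(\ball(y,r\jb y)\bigr)\ge-A\delta\jb y^q\qquad\text{whenever }\|y\|\le2T.
\end{equation}
Then $F^\beta_\mu$ is $(M,C\delta)$-close to $F$, where $C$ depends only on $A,M,\rho,L,q$ and $\max_i\|\xi_i\|$.
\end{proposition}

\begin{proof}
Note that $r\le1/4$ and $T^{-q}\le T^{-1}\le\delta$. Fix $w\in\Theta\times[0,M]$, and write $G=F^\beta_\mu$ and $G_i=\beta\log\int e^{h_i(w,z)/\beta}\di\mu(z)$. If $G_i\ge L(1+\rho+M)$ for all $i$, then
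\[
F(w+L\e)+ML\le\lambda\rho+L(1+\rho+M)\le G(w),
\]
and \eqref{eq:close} holds with $t=L$. So assume that $G_{i_0}\le L(1+\rho+M)$ for some $i_0$. We claim that
\begin{equation}\label{eq:key}
h_i(w,z)\le G_i+C\delta\jb z^q\qquad\text{for all $i$ and all }z\in\R^d.
\end{equation}

\emph{The region $\|z\|\le T$.} The function $-c_i$ satisfies the inequality of Assumption~\ref{ass:2}.1, with a constant $C$ in place of $L$. For $q=1$ this is the triangle inequality. For $1<q\le2$ it holds because $\nabla c_i$ is $(q-1)$-H\"older, and for $q>2$ because $\|\nabla^2c_i(z)\|\le C\jb z^{q-2}$. Hence there is a vector $g$ with
\[
h_i(w,z+u)\ge h_i(w,z)+g\cdot u-C\jb z^{q-\kappa}\|u\|^\kappa\qquad\text{for }\|u\|\le\jb z.
\]
Choose a unit vector $u_0$ with $g=\|g\|u_0$, and set $y=z+2r\jb zu_0$. Then $\|y\|\le2T$ and $\jb y\le2\jb z$. Every point $z+u$ of $\ball(y,r\jb y)$ satisfies $g\cdot u\ge0$ and $\|u\|\le4r\jb z\le\jb z$. So $h_i(w,\cdot)\ge h_i(w,z)-C\delta\jb z^q$ on this ball. Restricting the integral in $G_i$ to the ball and using \eqref{eq:mass} proves \eqref{eq:key} for $\|z\|\le T$. The choice $z=0$ also shows that $G_i\ge-C$.

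\emph{The region $\|z\|\ge T$.} Here $\bigl|c_i(z)-\|z\|^q\bigr|\le C\|z\|^{q-1}\le C\delta\|z\|^q$. Apply the case already proved, with index $i_0$, at a maximizer of $\ell(\theta,\cdot)$ on the sphere of radius $T$. After division by $T^q$ it gives $S(\theta,T)\le\lambda+C\delta$. By Assumption~\ref{ass:2}.2, $\ell(\theta,z)\le(\lambda+C\delta)\|z\|^q$ for all $\|z\|\ge T$. Thus $h_i(w,z)\le C\delta\|z\|^q$ for every $i$. Since $G_i\ge-C\ge-C\delta\|z\|^q$, this completes the proof of \eqref{eq:key}.

Finally, $\jb z^q\le C(1+c_i(z))$. So \eqref{eq:key} gives $h_i(w+t\e,z)\le G_i+t$ for all $i$ and $z$, with $t=C\delta$. Therefore $F(w+t\e)+Mt\le G(w)+(1+\rho+M)t$.
\end{proof}

\section{Application to sampled WDRO}\label{sec:appl}

We use the Chernoff bound
\begin{equation}\label{eq:chernoff}
\mathbb P\bigl(\mu_m(B)<\pi_0(B)/2\bigr)\le e^{-m\pi_0(B)/8}.
\end{equation}

\subsection{Gradient and critical set convergence}

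\begin{proof}[Proof of Theorem~\ref{th:qual}]
Take $\eta$ and $O_1,\dots,O_J$ from Proposition~\ref{prop:qual}. Each $O_j$ has positive $\pi_0$-measure. By \eqref{eq:chernoff}, with probability at least $1-Ce^{-m/C}$ we have $\mu_m(O_j)\ge\pi_0(O_j)/2$ for all $j$. On this event, $\beta\log\mu_m(O_j)\ge-\eta$ for all $\beta$ below a deterministic $\bar\beta$. This proves item 1.

For item 2, let $G=F^{\beta,m}$. Add the nonempty open sets $\{c_i<\rho/2\}$ to the list $(O_j)$, and take $\eta\le1$. Restricting the integrals to these sets gives $G(\theta,\lambda)\ge\lambda\rho/2-L(1+\rho)-1$. Hence
\begin{equation}\label{eq:lmax}
G(\theta,\lambda)>L(1+\rho)\ge G(\theta,L)\qquad\text{for }\theta\in\Theta,\ \lambda\ge\lambda_{\max}.
\end{equation}
So $G$ attains its minimum, and $\crit G\ne\emptyset$. If $(\theta,\lambda)\in\crit G$, then $\lambda$ minimizes $G(\theta,\cdot)$ by \eqref{eq:subgrad}, and so $\lambda<\lambda_{\max}$.

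The graph of $\partial F$ is closed. By compactness, there is $\varepsilon'\in(0,\min\{1,\varepsilon/2\}]$ such that $\dist(w',\crit F)\le\varepsilon/2$ whenever $\lambda'\le\lambda_{\max}+1$ and $\dist(0,\partial F(w'))\le\varepsilon'$. Item 2 now follows from item 1, applied with $\varepsilon'$ and $M\geq\lambda_{\max}$.

If $0\in\partial F(w)$, minimizing \eqref{eq:subgrad} over $\lambda'$ shows that $F(w)=R(\theta)$ and $0\in\partial R(\theta)$. The converse follows from $F(\theta',\lambda')\ge R(\theta')$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Le}]
Choose a compact convex neighborhood $K'=\Theta'\times\Lambda'$ of $\Theta\times\Lambda$ on which the hypotheses hold, with $\min\Lambda'>\bar\lambda$. We may assume that $(\Theta\times\Lambda)+\varepsilon\ball\subset K'$. There are a nonempty open set $O$ and a constant $B$ with $h_i\ge-B$ on $K'\times O$ for all $i$. On $K'\times\Z$ we have $h_i\le L-(\min\Lambda'-\bar\lambda)c_i$. So for $A$ large, the open set $U=\{\min_ic_i<A\}$ satisfies $h_i\le-B-1$ on $K'\times(\Z\setminus U)$. In particular $O\subset U$.

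The closure of $U$ is compact, so $\nabla_\theta\ell$ is uniformly continuous on $\Theta'\times U$. Thus Assumption~\ref{ass:1} holds with $\Theta'$ and $U$ in place of $\Theta$ and $\Z$. This replacement does not change \eqref{eq:F} on $K'$. Let $\widetilde G$ be the smoothing built from $\mu_m(\cdot\mid U)$. Its gradient is bounded on $K'$, uniformly in $\beta$ and $m$. By Proposition~\ref{prop:qual} and the strong law of large numbers, $\widetilde G$ satisfies \eqref{eq:Le} with $\varepsilon/2$ for all $\beta\le\bar\beta$ and $m\ge\bar m$.

Let $P_i\propto e^{h_i(w,\cdot)/\beta}\mu_m$ be the Gibbs measure. The $i$th terms of $\nabla F^{\beta,m}(w)$ and $\nabla\widetilde G(w)$ are the means of $\nabla_wh_i$ under $P_i$ and $P_i(\cdot\mid U)$. They differ by at most
\[
\int_{\Z\setminus U}\Bigl(\|\nabla_wh_i\|+\sup_{K'\times U}\|\nabla_wh_i\|\Bigr)\di P_i\le\frac{e^{-1/\beta}}{\mu_m(O)}\int(\varphi+c_i+C)\di\mu_m.
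\]
By the strong law, the factor multiplying $e^{-1/\beta}$ is eventually below a deterministic constant. Decreasing $\bar\beta$ and increasing $\bar m$ makes the difference at most $\varepsilon/2$.
\end{proof}

\subsection{Convergence rates}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
We may assume that $M\ge\lambda_{\max}$. The lower bounds on the density give
\begin{equation}\label{eq:pi0}
\pi_0\bigl(\ball(y,r\jb y/2)\bigr)\ge C^{-1}r^de^{-V(\jb y)}\qquad(y\in\R^d,\ 0<r\le1/4),
\end{equation}
where $V(t)=Ct^s$ in case (E), and $V(t)=a\log t+b\log(1+\log t)$ in case (P).

\emph{The sampling event.} Let $D\ge1$ be a constant, chosen below. For each power of two $\delta\in[D\Err_2(m),1/16]$, put $r=\delta^{1/\kappa}$ and $T=\delta^{-1/\gamma}$. Fix an $r/4$-net of $\ball(0,2T)$ with at most $(CT/r)^d$ points. Let $\Omega$ be the event that $\mu_m(B)\ge\pi_0(B)/2$ for all the balls $B=\ball(y',r\jb{y'}/2)$, where $y'$ runs through the net and $\delta$ through these powers of two. For $m=\infty$ the event is certain.

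For finite $m$ we have $1/\delta\le m^C$, so there are at most $m^C$ such balls, with $C$ independent of $D$. Each satisfies $m\pi_0(B)\ge C^{-1}mr^de^{-V(3T)}$. In case (P) this gives
\[
m\pi_0(B)\ge C^{-1}m\delta^\nu(\log m)^{-b}\ge C^{-1}D^\nu\log m.
\]
In case (E) we have $V(3T)\le CD^{-s/\gamma}\log m$ and $r^d\ge(\log m)^{-C}$, so $m\pi_0(B)\ge m^{1/3}$ once $D$ and $m$ are large. In both cases, \eqref{eq:chernoff} and a union bound give $\mathbb P(\Omega)\ge1-m^{-2}$ for a suitable $D$ and all $m\ge\bar m$.

\emph{Verification of \eqref{eq:mass}.} Let $\delta$ be a power of two in $[D\Err,2D\Err]$. It is at most $1/16$ if $\bar\beta$ is small and $\bar m$ is large. Given $\|y\|\le2T$, choose a net point $y'$ with $\|y-y'\|\le r/4$. Then $\ball(y',r\jb{y'}/2)\subset\ball(y,r\jb y)$ and $\jb{y'}\le2\jb y$. On $\Omega$, \eqref{eq:pi0} gives
\[
-\beta\log\mu_m\bigl(\ball(y,r\jb y)\bigr)\le C\beta+\tfrac d\kappa\,\beta|\log\delta|+\beta V(2\jb y).
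\]
The first two terms are at most $C\delta$, because $\delta\ge\beta|\log\beta|\ge\beta$. In case (P) the last term is at most $C\beta\jb y^q\le C\delta\jb y^q$. In case (E) it is at most
\[
C\beta T^{(s-q)_+}\jb y^q=C\beta\delta^{-(s-q)_+/\gamma}\jb y^q\le C\delta\jb y^q,
\]
because $\delta\ge\beta^{\gamma/(\gamma+(s-q)_+)}$.

\emph{Conclusion.} By Proposition~\ref{prop:close}, $G=F^{\beta,m}$ is $(M+1,C\Err)$-close to $F$. Item 2 follows from Lemma~\ref{lem:close}. For item 1, note that $F(\theta,\lambda)\ge\lambda\rho-L$, by taking $z=\xi_i$ in \eqref{eq:F}. Hence \eqref{eq:close} gives
\[
G(\theta,\lambda)+C\Err\ge\max\{R(\theta),\ \lambda\rho-L\}\qquad\text{for }\lambda\in[0,\lambda_{\max}].
\]
Once $C\Err\le1$, the second bound yields \eqref{eq:lmax} at $\lambda=\lambda_{\max}$. It then holds for larger $\lambda$ by convexity. So the infimum defining $R^{\beta,m}$ can be taken over $[0,\lambda_{\max}]$, and the first bound gives $R^{\beta,m}\ge R-C\Err$. The inequality $R^{\beta,m}\le R$ follows from $G\le F$.
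\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
On either event, \eqref{eq:lmax} holds for $G=F^{\beta,m}$. Since $\lambda$ minimizes the convex function $G(\theta,\cdot)$ on $[0,\lambda_{\max}]$, we get $\lambda<\lambda_{\max}$ and so $w\in\crit G$. The first claim follows from Theorem~\ref{th:qual}.

For the second, let $\omega(r)=\tau r$. By \eqref{eq:subgrad} and Theorem~\ref{th:rate}, every $\theta'$ satisfies
\[
R(\theta')\ge R^{\beta,m}(\theta')\ge R(\theta)-C\Err-(1+\rho)\tau\|\theta'-\theta\|^2.
\]
The function $R=\min_{0\le\lambda\le\lambda_{\max}}F(\cdot,\lambda)$ is lower semicontinuous. Apply Lemma~\ref{lem:penal} to it, with $v=0$ and $r=\sqrt\Err$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $n=p=\rho=1$ and $\xi_1=0$. We denote by $e_1$ the first coordinate vector of $\R^d$.

\subsection{A worst-case loss}

The loss is a sum of small bumps, each active on its own interval of parameters. Fix smooth functions $\phi:\R\to[0,1]$ and $\chi:\R^d\to[0,1]$, supported in the open unit balls, with $\phi'=1$ on $[-1/4,1/4]$ and $\chi(0)=1$. For $j\ge1$ let
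\[
\epsilon_j=2^{-j},\qquad r_j=\epsilon_j^{2/\kappa}\le\epsilon_j,\qquad J_j=\lfloor\epsilon_j^{-1/2}\rfloor.
\]
Level $j$ has one \emph{near} bump, with $T_{j,0}=1$, and $J_j$ \emph{far} bumps, with $T_{j,l}=\epsilon_j^{-2/\gamma}$ for $1\le l\le J_j$. Put
\[
y_{j,l}=3T_{j,l}(1+lr_j)e_1,\qquad B_{j,l}=\ball(y_{j,l},r_jT_{j,l}).
\]
On $B_{j,l}$ we have $2T_{j,l}\le\|z\|\le7T_{j,l}$, and the far balls of one level are disjoint. Since $\sum_j(J_j+1)\epsilon_j<\infty$, some compact interval $\Theta$ contains pairwise disjoint intervals $I_{j,l}=[t_{j,l}-\epsilon_j,t_{j,l}+\epsilon_j]$. Define
\begin{equation}\label{eq:bumps}
\ell(\theta,z)=\|z\|^qg(\theta,z),\qquad
g(\theta,z)=\sum_{j,l}\epsilon_j^2\,\phi\Bigl(\frac{\theta-t_{j,l}}{\epsilon_j}\Bigr)\chi\Bigl(\frac{z-y_{j,l}}{r_jT_{j,l}}\Bigr).
\end{equation}
We drop the indices when discussing a single bump.

\begin{lemma}\label{lem:admissible}
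The loss \eqref{eq:bumps} satisfies Assumptions~\ref{ass:1} and~\ref{ass:2} with $\omega$ linear, and $\nabla_\theta\ell$ is continuous.
\end{lemma}

\begin{proof}
For each $\theta$, at most one term is nonzero. The series for $g$ and $\nabla_\theta g$ converge uniformly, $0\le g\le1/4$, and $\nabla_\theta g$ is $\|\phi''\|_\infty$-Lipschitz in $\theta$. This gives Assumption~\ref{ass:1} and continuity of $\nabla_\theta\ell$. Every bump has $\epsilon^2\le T^{-\gamma}$, so $0\le g(\theta,z)\le7\|z\|^{-\gamma}$. This gives Assumption~\ref{ass:2}.2.

For Assumption~\ref{ass:2}.1, the zero vector works wherever $\ell(\theta,z)=0$, since $\ell\ge0$. Otherwise $(\theta,z)\in I\times B$ for some bump, and $T\le\jb z$. As $\epsilon^2=r^\kappa$, we have $\|\nabla_z^k\ell(\theta,\cdot)\|_\infty\le CT^qr^\kappa(rT)^{-k}$ for $k=1,2$. With $x=\|u\|/(rT)$, the first-order Taylor remainder is therefore at most
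\[
CT^qr^\kappa\min\{x,x^2\}\le CT^qr^\kappa x^\kappa\le C\jb z^{q-\kappa}\|u\|^\kappa.\qedhere
\]
\end{proof}

\begin{lemma}[An undetected bump]\label{lem:missed}
Suppose that $\mu(\ball(0,1/2))\ge p_0>0$ and $\beta|\log p_0|\le1/4$. If some bump satisfies
\begin{equation}\label{eq:missed}
(7T)^q\mu(B)\exp\bigl((7T)^q\epsilon^2/\beta\bigr)\le p_0/4,
\end{equation}
then $\D_1(\partial F^\beta_\mu,\partial F)\ge\epsilon/4$.
\end{lemma}

\begin{proof}
Write $G=F^\beta_\mu$, and let $t$ be the center of $I$. Since $\ell\ge0$, the integral in \eqref{eq:Fmu} is at least $p_0e^{-\lambda/(2\beta)}$. So $G(t,\lambda)\ge\lambda/2-1/4$. Also $G(t,\epsilon^2)\le F(t,\epsilon^2)=\epsilon^2\le1/4$. Thus $G(t,\cdot)$ has a minimizer $\lambda\in[0,1]$.

By dominated convergence, $\nabla_\theta G$ exists and is continuous on $(\operatorname{int}I)\times[0,\infty)$. Set $v_\theta=\nabla_\theta G(t,\lambda)$. As $(\theta',\lambda')\to(t,\lambda)$ in $K$,
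\[
G(\theta',\lambda')=G(t,\lambda')+v_\theta(\theta'-t)+o(|\theta'-t|),\qquad G(t,\lambda')\ge G(t,\lambda).
\]
Hence $v:=(v_\theta,0)\in\partial G(t,\lambda)$. We have $|\nabla_\theta\ell(t,\cdot)|\le\epsilon(7T)^q\mathbf 1_B$, and $\|z\|^q\ge2$ on $B$. So \eqref{eq:missed} gives
\[
|v_\theta|\le\frac{\epsilon(7T)^q\mu(B)\exp\bigl(((7T)^q\epsilon^2-2\lambda)/\beta\bigr)}{p_0e^{-\lambda/(2\beta)}}\le\frac\epsilon4.
\]

Next let $g^*(\theta)=\max_zg(\theta,z)=\epsilon^2\phi((\theta-t)/\epsilon)$ for $\theta\in I$. The supremum in \eqref{eq:F} at $(\theta,\lambda')$ is zero if $\lambda'\ge g^*(\theta)$. Otherwise it is at least $2(g^*(\theta)-\lambda')$. Consequently
\begin{equation}\label{eq:radius}
\min_{\lambda'\ge0}\{F(\theta,\lambda')-x\lambda'\}=(1-x)g^*(\theta)\qquad\text{for }\theta\in I,\ |x|\le1.
\end{equation}
Suppose that $(w',v')\in\Graph\partial F$ is at distance less than $\epsilon/4$ from $((t,\lambda),v)$. By \eqref{eq:subgrad}, $v'_\theta$ is a subgradient at $\theta'$ of the function \eqref{eq:radius} with $x=v'_\lambda$. Since $|\theta'-t|<\epsilon/4$, this means $v'_\theta=(1-v'_\lambda)\epsilon>3\epsilon/4$. But $|v'_\theta|<|v_\theta|+\epsilon/4\le\epsilon/2$, a contradiction.
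\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Use the loss \eqref{eq:bumps}, and let $p_0=\pi_0(\ball(0,1/2))/2$. The first two hypotheses of Lemma~\ref{lem:missed} hold for $\mu_m$ with probability tending to one. For each term of $\Err$, we find a level at which $\epsilon^2$ is comparable to that term and some bump satisfies \eqref{eq:missed} with probability tending to one. This proves the theorem.

\emph{The term $\beta|\log\beta|$.} Take the near bump of the first level with $7^q\epsilon^2\le\beta|\log\beta|/8$. The exponential in \eqref{eq:missed} is at most $\beta^{-1/8}$. By Markov's inequality, with probability at least $1-\sqrt r$,
\[
\mu_m(B)\le r^{-1/2}\pi_0(B)\le C\sqrt\epsilon\le C(\beta|\log\beta|)^{1/4}.
\]
So the left side of \eqref{eq:missed} tends to zero.

\emph{The other term in $\beta$, case \textup{(E)}.} For $s\le q$ this term equals $\beta$ and is already covered, so let $s>q$. For any $\pi_0$ of type (E) there is $c_1>0$ such that
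\begin{equation}\label{eq:tail}
\pi_0(\|z\|\ge2T)\le e^{-2c_1T^s}\qquad\text{for large }T.
\end{equation}
Take a far bump of the first level with $c_1T^{s-q+\gamma}\ge2\cdot7^q/\beta$. Then $\epsilon^2=T^{-\gamma}$ is comparable to $\beta^{\gamma/(\gamma+s-q)}$, and $(7T)^q\epsilon^2/\beta\le c_1T^s/2$. By Markov's inequality, $\mu_m(B)\le e^{-c_1T^s}$ with probability at least $1-e^{-c_1T^s}$. The left side of \eqref{eq:missed} is then at most $(7T)^qe^{-c_1T^s/2}$, which tends to zero.

\emph{The term in $m<\infty$, case \textup{(E)}.} Take a far bump of the first level with $c_1T^s\ge\log m$. Then $\epsilon^2$ is comparable to $(\log m)^{-\gamma/s}$. By \eqref{eq:tail}, $\mu_m(B)=0$ with probability at least $1-1/m$.

\emph{The term in $m<\infty$, case \textup{(P)}.} Take the first level with $\epsilon^{2\nu}\le\zeta(\log m)^{1+b}/m$, where $\zeta>0$ is a small constant. For large $m$ we have $\epsilon\le m^{-1/(3\nu)}$. The level therefore has at least $\lfloor m^{1/(6\nu)}\rfloor$ disjoint far balls, each with
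\[
\pi_0(B)\le Cr^dT^{-a}(\log T)^{-b}\le C\epsilon^{2\nu}(\log m)^{-b}\le C\zeta\,\frac{\log m}m.
\]
Here $C$ does not depend on $\zeta$. Each ball contains no sample with probability at least $m^{-2C\zeta}$, which is at least $m^{-1/(12\nu)}$ for small $\zeta$. The number $N$ of empty balls thus has $\mathbb EN\to\infty$. Since $(1-x-x')^m\le(1-x)^m(1-x')^m$ for the masses $x,x'$ of two disjoint balls, the emptiness events are pairwise negatively correlated. So $\operatorname{Var}N\le\mathbb EN$, and Chebyshev's inequality gives $\mathbb P(N=0)\le1/\mathbb EN\to0$. An empty ball satisfies \eqref{eq:missed}.
\end{proof}

\subsection{Further examples}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\emph{Item 1.} The ball $\ball(3e_1,1)$ contains $m+1$ disjoint balls of radius $r=c_dm^{-1/d}$, for a constant $c_d\in(0,1/4]$. One of them has $\mu$-measure zero. Let $\Theta=[-1,1]$, and let the loss consist of a single bump on that ball, with $T=1$, $t=0$ and $\epsilon=r^{\kappa/2}$. The proof of Lemma~\ref{lem:admissible} gives constants $L,\tau$ that do not depend on $\mu$ or $m$.

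We have $F(\theta,\lambda)\ge g^*(\theta)$, with equality at $\lambda=g^*(\theta)$. So $(\epsilon,0)\in\partial F(0,g^*(0))$. On the other hand, $F^\beta_\mu$ does not depend on $\theta\in\Theta$, so its subgradients have $v_\theta=0$ when $|\theta|<1$. Hence $\Hs_1(\partial F^\beta_\mu,\partial F)\ge\epsilon$.

\emph{Item 2.} Take $q=\kappa=2$, a standard Gaussian $\pi_0$ and $\Lambda=[1/2,2]$. Keep only the near bumps in $g$; they lie in $\{2\le\|z\|\le4\}$. Set $\ell=\|z\|^2(\psi(z)+g(\theta,z))$, where $\psi:\R^d\to[0,1]$ is smooth, has compact support and equals $1$ on $\ball(0,5)$. Since $r_j=\epsilon_j$, the second derivatives of the bumps in $(\theta,z)$ are uniformly bounded. Thus $\ell$ is bounded and has a bounded Lipschitz gradient, and \cite[Assumption 2]{Le} holds with $\bar\lambda=0$.

Consider the first level with $49\epsilon^2\le\beta|\log\beta|/8$. As before, $F\ge1+g^*$ with equality at $\lambda=1+g^*(\theta)$. So $(\epsilon,0)\in\partial F(t,1+g^*(t))$. To bound the Gibbs integral below, use the set $\{\|z\|\le1/2\}$ if $\lambda\ge1$, and the set $\{4\le\|z\|\le5\}$ if $\lambda<1$. In both cases $(1-\lambda)\|z\|^2$ is at least as large on that set as on $B$. Hence, uniformly on $I\times\Lambda$,
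\[
|\nabla_\theta F^{\beta,\infty}|\le C\epsilon\,\pi_0(B)\,e^{16\epsilon^2/\beta}\le C\epsilon^2\beta^{-1/8}=o(\epsilon).
\]
Normal vectors have no $\theta$-component when $\theta$ is interior to $I$. The Hausdorff distance is therefore at least $\epsilon/2$ for small $\beta$.

\emph{Item 3.} Let $\Z=\{0,1,2,\dots\}$, $c(\xi,z)=|z-\xi|$ and $\Theta=[1,2]$. Let $\pi_0(\{z\})=e^{-z40^z}/Z$, where $Z\in[1,2]$ is the normalizing constant. Define
\[
\ell(\theta,z)=z\,g_z(\theta),\qquad g_z(\theta)=\theta-4^{-z}\bigl(2+\sin(4^{z+1}\theta)\bigr).
\]
Then $|\ell|\le2z$ and $|\nabla_\theta\ell|\le5z$. For $z\ge1$, the numbers $g_z(\theta)$ are positive and increase to $\theta$. So $F(\theta,\lambda)=\lambda$ for $\lambda\ge\theta$, and $F=+\infty$ otherwise. Thus $\crit F=\{(1,1)\}$.

Let $\beta=160^{-k}/10$ with $k\ge1$, and let $G=F^{\beta,\infty}$. At $\lambda=g_k(\theta)$, the terms with $z\le k$ contribute at most $1$ to the Gibbs sum. For $z>k$ we have $g_z-g_k-\beta40^z\le-4^{-k}$, so these terms also contribute at most $1$. Hence $G(\theta,g_k(\theta))\le g_k(\theta)+\beta\log2$. Keeping only the term $z=0$ or the term $z=k$ gives
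\[
G(\theta,\lambda)\ge\lambda+\max\bigl\{0,\ k\bigl(g_k(\theta)-4^{-k}/10-\lambda\bigr)\bigr\}-\beta\log2.
\]
Together these bounds give $|R^{\beta,\infty}-g_k|\le4^{-k}/5$ on $\Theta$.

Let $I\subset\Theta$ be an interval of the form $4^{-k-1}(2\pi j+[-\pi/2,3\pi/2])$, with $j$ an integer. The values of $g_k$ at its endpoints exceed the value at its midpoint by at least $(2-\pi/4)4^{-k}>4^{-k}$. So the minimum of $G$ over $I\times[0,\infty)$ is attained with $\theta$ interior to $I$ and $\lambda\le3$. This point is critical for $G$. As $k\to\infty$, the $\theta$-coordinates of these critical points become dense in $\Theta$. Item 2 of Theorem~\ref{th:qual} therefore fails. So does item 1, since $F$ is convex and lower semicontinuous here, and $\Graph\partial F$ is closed.
\end{proof}

\section{Conclusion}

Entropic smoothing approximates the subdifferential and the critical points of the WDRO objective with no restriction on the dual variable. This covers models such as \eqref{eq:W1}, whose solutions lie on the boundary of the domain. On the whole domain, the tails of the reference distribution determine the worst-case rate, and heavy tails are better than Gaussian ones.

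The lower bounds are worst-case statements, and particular losses may converge faster. We have not studied the iteration complexity of stochastic methods with decreasing regularization on the whole domain, where the gradients are no longer uniformly bounded.

\end{document}
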